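# Cuts and Jumps: The asymptotic gap of Newman's linear ordering relaxation on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newman introduced a semidefinite relaxation for the linear ordering problem. She showed that on a random directed graph with edge probability $p=d/n$, where $d=\omega(1)$, its value is at most 1.64 times the optimum with high probability. We determine this ratio asymptotically. If $n$ is even, $d=\omega(1)$ and $p$ is bounded away from 1, then with high probability it equals
$$1+(1+o(1))\min\{\tfrac12,\,1-e^{-\beta}\},\qquad \beta=\frac2\pi\sqrt{\frac{2(1-p)}{d}}\,\ln n .$$
Thus 1.64 can be replaced by $3/2+o(1)$, and this is best possible. The ratio stays at $3/2+o(1)$ until $d$ reaches about $1.687\ln^2 n$, and it tends to 1 exactly when $d/\ln^2 n\to\infty$.

## 1 Introduction

The linear ordering problem, or maximum acyclic subgraph problem, asks for an ordering of the vertices of a directed graph with as many forward edges as possible. Any ordering or its reverse makes half of the edges forward. In a random graph of large average degree no ordering does much better, so random graphs are a natural test for a relaxation. The standard polyhedral relaxations fail this test. Newman and Vempala [NV01] showed that their gap tends to 2 on random graphs with edge probability about $2^{\sqrt{\log n}}/n$.

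Newman [New04] described an ordering by a sequence of cuts and obtained a semidefinite relaxation in the style of Goemans and Williamson [GW95]. She proved that its gap is at most 1.64 with high probability when the edge probability is $p=d/n$ with $d=\omega(1)$. Hungerländer [Hun17] later strengthened the relaxation and studied its polytope. We know of no improvement of the constant 1.64, and of no matching lower bound.

More is known about other algorithms. Charikar, Makarychev and Makarychev [CMM07] approximate the advantage over a random ordering within a factor $O(\log n)$. Guruswami et al. [GHM+11] give worst-case instances with gap $2-\epsilon$ for a related semidefinite program. Yu [Yu26] and Arvanitakis et al. [ACLM26] give refutation algorithms for random ordering constraint satisfaction problems. For random linear ordering, Yu's algorithms certify a bound of $\frac12+\epsilon$ on the fraction of forward edges when $d\ge C\epsilon^{-2}\ln^3 n$, and for fixed $\epsilon$ when $d\ge C_\epsilon\ln n$. These results do not determine the value of Newman's relaxation.

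In this paper we find that value, for even $n$, $d=\omega(1)$ and $p$ bounded away from 1. First, we prove two upper bounds. The middle cut of the relaxation bounds the gap by $3/2+o(1)$. A Fourier argument that uses all of the cuts does better once $d$ exceeds a constant times $\ln^2 n$.

Second, we construct feasible solutions that match the smaller of the two bounds. The relaxation assigns to each edge a distribution for the *jump* between the positions of its endpoints. Informally, a heavy-tailed jump is spread over $\ln n$ length scales, and each scale can be tilted forward by about $1/\sqrt d$. This is why the gap is governed by $\ln n/\sqrt d$.

The result is the formula in the abstract (Theorem 1). It has a phase transition at $d\sim 8\ln^2 n/(\pi\ln2)^2\approx1.687\ln^2n$. On the graphs of [NV01], where the polyhedral gap tends to 2, the semidefinite gap tends to 1.

## 2 Relating Jumps and Orderings

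Throughout, $G=(V,A)$ is an unweighted directed graph on $V=[n]$ without loops, and $n$ is even. We write $P(G)$ for the largest number of forward edges in an ordering, $\mathbf i=\sqrt{-1}$, and $J$ for the all-ones matrix. Let
$$B_{ij}=\mathbf 1[ij\in A]-\mathbf 1[ji\in A],\qquad L=\sum_{ij\in A}(e_i-e_j)(e_i-e_j)^{\mathsf T}.$$
Let $\|B\|$ be the operator norm of $B$, and let $\lambda$ be the second smallest eigenvalue of the Laplacian $L$.

### 2.1 Newman's Relaxation

The relaxation has a unit vector $v_0$ and unit vectors $v_i^0,\dots,v_i^n$ for each vertex $i$. In an integral solution, $v_i^h=v_0$ if $i$ is among the first $h$ vertices, and $v_i^h=-v_0$ otherwise. Put $u_i^h=\frac12(v_i^h-v_i^{h-1})$. The constraints are $v_i^0=-v_0$, $v_i^n=v_0$, $u_i^h\cdot u_j^\ell\ge0$, and $\sum_{i,j}v_i^{n/2}\cdot v_j^{n/2}=0$.

We have $|v_i^h|^2=1-4\sum_{\ell\le h<\ell'}u_i^\ell\cdot u_i^{\ell'}$. Given nonnegativity, the unit length conditions therefore say that $u_i^1,\dots,u_i^n$ are orthogonal. So the relaxation is
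$$P_R(G)=\max\ \sum_{ij\in A}\ \sum_{h<\ell}u_i^h\cdot u_j^\ell$$
subject to $|v_0|=1$ and
$$u_i^h\cdot u_j^\ell\ge0\qquad\forall i,j\in V,\ h,\ell\in[n],\tag{1}$$
$$u_i^h\cdot u_i^\ell=0\qquad\forall i\in V,\ h\ne\ell,\tag{2}$$
$$\sum_h u_i^h=v_0\qquad\forall i\in V,\tag{3}$$
$$\sum_{i\in V}\sum_{h\le n/2}u_i^h=\frac n2\,v_0.\tag{4}$$
We take $n$ even so that (4) has integral solutions. The objective is scaled so that a forward edge counts 1, as in the proofs of [New04]. As usual for a semidefinite program, the dimension of the vectors is unrestricted.

By (1) and (3), the numbers $u_i^h\cdot u_j^\ell$ form a probability distribution on pairs $(h,\ell)$ for each $i,j$. We denote it by $\Pr_{ij}$, with expectation $\mathrm E_{ij}$, and call $T=\ell-h$ the *jump*. The objective is $\sum_{ij\in A}\Pr_{ij}[T>0]$.

### 2.2 Cuts and Backward Jumps

Like Newman's proof, our first bound uses only the middle cut. In place of hyperplane rounding we apply Grothendieck's inequality, as Guédon and Vershynin [GV16] did for community detection. It states that for a real matrix $C$ and vectors $x_i,y_j$ of length at most 1,
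$$\Big|\sum_{i,j} C_{ij}\,x_i\cdot y_j\Big|\le2\max_{s,t\in\{\pm1\}^n}\sum_{i,j} C_{ij}s_it_j.$$

**Lemma 1.** *For $p\in[0,1]$, let $K=\max_{s,t\in\{\pm1\}^n}\sum_{i,j}(\mathbf 1[ij\in A]-p)s_it_j$. Then $P_R(G)\le|A|-pn^2/4+2K$.*

*Proof.* Let $U_i=\sum_{h\le n/2}u_i^h$. By (2) and (3), both $U_i$ and $v_0-U_i$ have length at most 1. By (1), $\Pr_{ij}[T<0]\ge(v_0-U_i)\cdot U_j$. By (4), these inner products sum to $n^2/4$ over all pairs $i,j$. Hence their sum over $ij\in A$ is at least $pn^2/4-2K$. □

The second bound uses every position. A Fourier expansion of the ordering kernel is also the source of the logarithm in [CMM07]. Here we use a fractional power of that kernel, which lets the Laplacian absorb the whole integral.

**Lemma 2.** *Suppose $\lambda>0$, and let $\alpha=\frac2\pi\arctan(\|B\|/\lambda)$. Then*
$$P_R(G)\le\Big(1-\tfrac12(e^2n)^{-\alpha}\Big)|A|+\tfrac12n\|B\|.$$

*Proof.* Put $\theta=\pi\alpha/2$ and $M=2(e^2n)^\alpha$. For $|z|<1$, let
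$$F(z)=\Big(\frac{1+z}{1-z}\Big)^{1+\alpha}=\sum_{k\ge0}F_kz^k,$$
and set $F_k=0$ for $k<0$.

The series $\big(\frac{1+z}{1-z}\big)^\alpha=\exp\big(2\alpha\sum_{r\text{ odd}}z^r/r\big)$ has nonnegative coefficients. Those of degree at most $n$ sum to at most $\exp(2\alpha\sum_{r\le n,\ r\text{ odd}}1/r)\le(e^2n)^\alpha$. Multiplying by $1+2z+2z^2+\cdots$ gives
$$0\le F_k\le M\qquad(k\le n).\tag{5}$$

Let $t$ be an integer. The function $(1-z^{|t|})F(z)$ is $O(|1-z|^{-\alpha})$ in the disc, and $\alpha<1$. So Cauchy's formula for its coefficients holds on the unit circle. It shows that the mean of $(1-z^t)F(z)$ over the circle is $1-F_{-t}$. For $0<\xi<\pi$ we have $F(e^{\mathbf i\xi})=\mathbf i e^{\mathbf i\theta}\cot^{1+\alpha}(\xi/2)$. Pairing $\xi$ with $-\xi$, we obtain
$$1-F_{-t}=\phi(t)-\psi(t),\tag{6}$$
where
$$\phi(t)=\frac{\cos\theta}\pi\int_0^\pi\sin(\xi t)\cot^{1+\alpha}\frac\xi2\,d\xi,\qquad
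\psi(t)=\frac{\sin\theta}\pi\int_0^\pi(1-\cos\xi t)\cot^{1+\alpha}\frac\xi2\,d\xi.$$
Since $\phi$ is odd and $\psi$ is even, $\phi(t)=(F_t-F_{-t})/2$. Thus $|\phi(t)|\le M/2$ for $|t|\le n$.

Fix a feasible solution and a frequency $\xi$. The complex vectors $Z_i=\sum_he^{\mathbf i\xi h}u_i^h$ have unit length and satisfy $\langle Z_i,Z_j\rangle=\mathrm E_{ij}e^{\mathbf i\xi T}$. Let $\mathcal V=\sum_i|Z_i-\frac1n\sum_jZ_j|^2$ and $\tilde B=(I-J/n)B(I-J/n)$. Then
$$\sum_{ij\in A}\mathrm E_{ij}(1-\cos\xi T)=\frac12\sum_{ij\in A}|Z_i-Z_j|^2\ge\frac\lambda2\,\mathcal V,$$
$$\frac12\sum_{i,j}\tilde B_{ij}\,\mathrm E_{ij}\sin\xi T=\frac12\operatorname{Im}\sum_{i,j}\tilde B_{ij}\langle Z_i,Z_j\rangle\le\frac{\|B\|}2\,\mathcal V.$$
Since $\|B\|\cos\theta=\lambda\sin\theta$, integrating over $\xi$ gives
$$\frac12\sum_{i,j}\tilde B_{ij}\,\mathrm E_{ij}\phi(T)\le\sum_{ij\in A}\mathrm E_{ij}\psi(T).\tag{7}$$

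Because $\phi$ is odd, $\sum_{ij\in A}\mathrm E_{ij}\phi(T)=\frac12\sum_{i,j}B_{ij}\mathrm E_{ij}\phi(T)$. With $\delta=B\mathbf 1$ we have $B-\tilde B=(\delta\mathbf 1^{\mathsf T}-\mathbf 1\delta^{\mathsf T})/n$. The absolute values of the entries of this matrix sum to at most $2\|\delta\|_1\le2n\|B\|$. So (6) and (7) give
$$\sum_{ij\in A}\mathrm E_{ij}(1-F_{-T})\le \tfrac12 nM\|B\|.$$
By (5), $F_{-T}\le M\cdot\mathbf 1[T\le0]$. Hence $\sum_{ij\in A}\Pr_{ij}[T\le0]\ge|A|/M-n\|B\|/2$. □

### 2.3 Heavy-Tailed Jumps

We now build feasible solutions out of much smaller objects.

**Definition 1.** *A $\tau$-correlation is an $n\times n$ positive semidefinite Hermitian matrix $Y$ with $Y_{ii}=1$ and $|Y_{ij}|\le\tau$ for $i\ne j$. Its bias is*
$$\operatorname{bias}(Y)=\sum_{ij\in A}\operatorname{Im}Y_{ij}=\frac12\sum_{i,j}B_{ij}\operatorname{Im}Y_{ij}.$$

Our jumps follow the Sibuya distribution [Sib79]. For $0<\alpha<1$, this is the law of the positive integer $S$ with $\mathrm Ez^S=1-(1-z)^\alpha$ for $|z|\le1$. By the binomial series,
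$$\Pr[S\ge t]=\prod_{k=1}^{t-1}\Big(1-\frac\alpha k\Big)\le t^{-\alpha},\qquad \pi_t:=\Pr[S=t]=\frac\alpha t\Pr[S\ge t].\tag{8}$$
The sequence $\pi_t$ is decreasing. Comparing $\pi_{kq}$ with the $q$ terms starting at it and with the $q$ terms ending at it gives, for all integers $q\ge1$ and $t$,
$$\Pr[S\equiv t \bmod q]\ \ge\ \Pr[S\equiv0\bmod q],\qquad \frac{\Pr[S\ge q]}q\le\Pr[S\equiv0\bmod q]\le\frac1q.\tag{9}$$

**Lemma 3.** *Let $1/n\le\tau\le1/10$. Let $W$ be an integer with $1\le W\le n/2$, and put $Q=\lfloor n/(2W)\rfloor$. If $Y$ is a $\tau$-correlation with $\operatorname{bias}(Y)=\kappa\tau|A|\ge0$, then*
$$\frac{P_R(G)}{|A|}\ge\frac12+\frac\kappa2\Big(\min\big\{\tfrac12,\,1-Q^{-2\tau/\pi}\big\}-O(\tau)\Big)-O\Big(\frac\tau W+\frac1n\Big),$$
*where the implied constants are absolute.*

*Proof.* Let $\theta=\arctan\frac\tau{1-\tau}$ and $\alpha=2\theta/\pi$. Since $\tau\le\sin\theta\le\theta\le\tau/(1-\tau)$, we have $2\tau/\pi\le\alpha\le\tau$. Put $c=2^{-\alpha}/(1+\tau)$, so that $c(1-\tau)\ge1-3\tau$. Define
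$$a_{ij}=\frac c2\big(1-\operatorname{Re}Y_{ij}+\cot\theta\,\operatorname{Im}Y_{ij}\big).$$
Then $a_{ii}=0$. For $i\ne j$,
$$a_{ij}\ge0,\qquad1-3\tau\le a_{ij}+a_{ji}\le1,\qquad a_{ij}-a_{ji}=\frac{c(1-\tau)}\tau\operatorname{Im}Y_{ij}.\tag{10}$$

*The jumps.* Let $R_{ij}$ equal $S$ with probability $a_{ij}$, equal $-S$ with probability $a_{ji}$, and equal 0 otherwise. We claim that for $|z|=1$ the matrix $N(z)=(\mathrm Ez^{R_{ij}})_{i,j}$ is positive semidefinite.

Write $(1-z)^\alpha=x+\mathbf iy$. Since $\operatorname{Re}(1-z)\ge0$, we have $|y|\cot\theta\le x\le2^\alpha$. Now $N(z)_{ij}=1-a_{ij}(x+\mathbf iy)-a_{ji}(x-\mathbf iy)$, and therefore
$$N(z)=(1-cx)J+\frac c2(x-y\cot\theta)\,Y+\frac c2(x+y\cot\theta)\,\overline Y.$$
All three coefficients are nonnegative, which proves the claim.

*The labels.* Put $\gamma=\frac n{2(n-1)}$. As $n\ge10$, we have $\gamma/(1-3\tau)\le4/5$. Let $q$ be the largest integer in $[1,Q]$ with
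$$(1-3\tau)\Pr[S\ge q]\ge\gamma.$$
We will use two properties of $q$:
$$\Pr[S<q]\ge\min\{\tfrac12,1-Q^{-2\tau/\pi}\}-O(\tau),\qquad \frac1q=O\Big(\tau+\frac Wn\Big).\tag{11}$$
If $q=Q$, they follow from (8). If $q<Q$, then $\Pr[S>q]<\gamma/(1-3\tau)=\frac12+O(\tau)$. Together with $\pi_q\le\tau$, this gives the first property. It also gives $\frac15\le\Pr[S\le q]\le q\alpha$, and hence the second.

The labels are the elements $(\sigma,t)$ of $\mathbb Z_2\times\mathbb Z_q$, where $\sigma$ names a side of the middle cut. Let $\mu_{ii}$ be the point mass at $(0,0)$. For $i\ne j$, let
$$\mu_{ij}(0,t)=\Pr[R_{ij}\equiv t\bmod q]-\frac\gamma q,\qquad\mu_{ij}(1,t)=\frac\gamma q.$$
By (9), (10) and the choice of $q$, each $\mu_{ij}$ is a probability distribution. Also $\mu_{ji}(-g)=\mu_{ij}(g)$.

*Feasibility.* Consider the real symmetric matrix with entry $\mu_{ij}(g'-g)/(2q)$ in row $(i,g)$ and column $(j,g')$. The Fourier transform on the labels splits it into $n\times n$ blocks, one for each character $(\sigma,t)\mapsto(\pm1)^\sigma z^t$ with $z^q=1$. Up to the factor $1/(2q)$, these blocks are:

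- $N(z)$, if $z\ne1$;
- $J$, for the trivial character;
- $(nI-J)/(n-1)$, for the character $(-1)^\sigma$, because $1-2\gamma=-1/(n-1)$.

All are positive semidefinite, so the matrix is the Gram matrix of some vectors $w_i^g$. Their inner products are nonnegative, and for fixed $i$ they are orthogonal. The sums $\sum_gw_i^g$ have Gram matrix $J$, so they all equal one unit vector. The signed sums $\sum_{\sigma,t}(-1)^\sigma w_i^{(\sigma,t)}$ have Gram matrix $(nI-J)/(n-1)$, so they add up to zero.

To make ties rarer, we split each label into $W$ positions. Give each vertex $i$ an independent uniform element of $[W]$. Let $\chi_i^r$ be the indicator that this element is $r$, viewed as a vector in $L^2$ of the probability space. For $\sigma\in\{0,1\}$, $0\le t<q$ and $r\in[W]$, set
$$u_i^{\sigma n/2+tW+r}=w_i^{(\sigma,t)}\otimes\chi_i^r.$$
All other $u_i^h$ are zero. Since $qW\le n/2$, the labels with $\sigma=0$ lie in the first half and those with $\sigma=1$ in the second. The properties above now give (1)–(4).

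*The value.* Let $\zeta$ be the $q$-periodic function with $\zeta(0)=0$ and $\zeta(t)=1-2t/q$ for $0<t<q$. It is odd and sums to zero over a period. If a uniform element of $\{0,\dots,q-1\}$ is shifted by $t$ modulo $q$, then $\zeta(t)$ is the probability that it increases minus the probability that it decreases. Changes of side, and moves within one label, are equally likely to go either way. So for $i\ne j$,
$$\Pr\nolimits_{ij}[T>0]-\Pr\nolimits_{ij}[T<0]=(a_{ij}-a_{ji})\,\mathrm E\zeta(S).$$
Since $\pi_t$ is decreasing, pairing the residues $t$ and $q-t$ shows that every period contributes a nonnegative amount to $\mathrm E\zeta(S)$. Keeping only the first period and using $t\pi_t\le\alpha$ gives
$$\mathrm E\zeta(S)\ge\Pr[S<q]-2\alpha.$$
By (10), the average of $a_{ij}-a_{ji}$ over $A$ is $c(1-\tau)\kappa\ge(1-3\tau)\kappa$. By (9) and (10), $\Pr_{ij}[T=0]\le(3\tau+1/q)/W$. Substituting these bounds and (11) into
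$$2\Pr\nolimits_{ij}[T>0]=1+\big(\Pr\nolimits_{ij}[T>0]-\Pr\nolimits_{ij}[T<0]\big)-\Pr\nolimits_{ij}[T=0]$$
and averaging over $A$ proves the lemma. □

## 3 Orderings and Spectra of Random Graphs

Let $\vec G_p$ be the distribution in which each ordered pair of distinct vertices is an edge independently with probability $p=d/n$. "With high probability" means with probability tending to 1 as $n\to\infty$. Put
$$D=2d(1-p),\qquad H=\mathbf iB/\sqrt D.$$
The entries of $B$ above the diagonal are independent, and each takes the values $1$ and $-1$ with probability $D/(2n)$ apiece. The matrix $H$ is Hermitian. Let $\Gamma$ be the undirected graph of pairs with $B_{ij}\neq0$. It is a random graph with edge probability $D/n$.

**Lemma 4.** *Let $d=\omega(1)$, and let $p$ be bounded away from 1. With high probability, $G\sim\vec G_p$ satisfies the following.*

*(a) The quantity $K$ of Lemma 1 is at most $5n\sqrt d$, and $|A|=dn+O(n\sqrt d)$.*

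*(b) $|A|/2\le P(G)\le|A|/2+O(n\sqrt{d\ln d})$.*

*(c) If $d=\omega(\ln n)$, then $\|B\|\le(2+o(1))\sqrt D$ and $\lambda\ge(2-o(1))d$.*

*Proof.* (a) Fix the sign vectors. The terms with $i\ne j$ are independent, centered and bounded by 1, and their total variance is at most $dn$. By Bernstein's inequality, their sum exceeds $4n\sqrt d$ with probability at most $e^{-3n}$. The diagonal terms contribute at most $d$. Take a union bound over the $4^n$ choices of signs. Constant sign vectors then give $\big||A|-dn\big|\le K$.

(b) The lower bound holds for every graph. For the upper bound, condition on $\Gamma$ and on the set of 2-cycles, and let $\Gamma$ have $m$ edges. The number of forward edges of an ordering is $|A|/2$ plus half a sum of $m$ independent uniform signs. This sum depends only on the acyclic orientation of $\Gamma$ that the ordering induces.

It is well known that an acyclic orientation is determined by its out-degrees: two distinct orientations with the same out-degrees differ on a directed cycle. So there are at most $\prod_i(1+\deg_\Gamma i)\le(1+2m/n)^n$ acyclic orientations. By Hoeffding's inequality, with probability at least $1-e^{-n}$ all of the sums are at most $\sqrt{2mn(1+\ln(1+2m/n))}$. Finally, $m\le|A|=O(dn)$.

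(c) We use the following theorem of Benaych-Georges, Bordenave and Knowles [BBK20, Theorem 2.6 and (2.4) in the arXiv version]. Suppose a Hermitian matrix has independent centered entries on and above the diagonal, each with variance at most $1/n$ and modulus $o(1/\sqrt{\ln n})$, uniformly. Then its norm is at most $2+o(1)$ with high probability. This applies to $H$.

On the space $\mathbf 1^\perp$, the matrix $L$ is a sum of independent positive semidefinite matrices of norm at most 2, and its mean is $2dI$. The matrix Chernoff bound [Tro12, Theorem 1.1] gives $\Pr[\lambda\le(1-\epsilon)2d]\le ne^{-\epsilon^2d/2}$ for $0<\epsilon<1$. □

## 4 A Matching Solution

We can now state the main theorem.

**Theorem 1.** *Let $n\to\infty$ through even integers. Let $d=\omega(1)$, and suppose that $p=d/n$ is bounded away from 1. Put*
$$\beta=\frac2\pi\sqrt{\frac{2(1-p)}d}\,\ln n,\qquad\Delta=\min\{\tfrac12,\,1-e^{-\beta}\}.$$
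*Then with high probability, $G\sim\vec G_p$ satisfies*
$$P_R(G)=\big(1+(1+o(1))\Delta\big)\frac{|A|}2\qquad\text{and}\qquad\frac{P_R(G)}{P(G)}=1+(1+o(1))\Delta.$$

The hypotheses of the theorem are in force for the next two lemmas, which supply the correlations needed in Lemma 3. The first adapts the Gaussian wave construction of Csóka, Gerencsér, Harangi and Virág [CGHV15], which Montanari and Sen [MS16] used for the maxcut relaxation. We attach complex phases to the edges.

**Lemma 5.** *Suppose $d=n^{o(1)}$, and fix $\epsilon>0$. With high probability there is a $(2/\sqrt D)$-correlation with bias at least $(1-2\epsilon)n\sqrt D$.*

*Proof.* Fix an integer $k\ge\max\{2,1/\epsilon\}$. Call a vertex *good* if its ball of radius $2k$ in $\Gamma$ induces a tree and every vertex in that ball has degree within $D^{2/3}$ of $D$.

If the ball around $i$ does not induce a tree, then a cycle of length at most $4k+1$ is joined to $i$ by a path of length at most $2k$. The expected number of such subgraphs is $O(D^{6k+1}/n)=o(1)$. The expected number of paths of length at most $2k$ from $i$ that end at a vertex with degree outside the allowed range is $O(D^{2k})e^{-\Omega(D^{1/3})}=o(1)$. So with high probability all but $o(n)$ vertices are good.

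With high probability the degrees of $\Gamma$ sum to $(1+o(1))nD$, and the good vertices account for $(1-o(1))nD$ of this. Hence $(\frac12-o(1))nD$ edges of $\Gamma$ have two good endpoints.

For a good vertex $i$ and a vertex $x$ in its ball, let $H(i\to x)$ be the product of the entries of $H$ along the tree path from $i$ to $x$. The empty product is 1. Define $y_i\in\mathbb C^V$ by $y_i(x)=H(i\to x)$ if $\operatorname{dist}(i,x)<k$, and $y_i(x)=0$ otherwise.

Let $i,j$ be good vertices at distance $r$. If $r>2k-2$, then $y_i$ and $y_j$ have disjoint supports. Otherwise, let $x$ lie in both supports. The paths from $i$ and $j$ to $x$ lie in the tree around $i$. Suppose they meet at distance $a$ from $i$ and then continue together for $m$ steps. Then
$$y_i(x)\overline{y_j(x)}=H(i\to j)\,D^{-m}.$$
The possible pairs $(a,m)$ are those with $0\le a\le r$, $m\ge0$ and $m+\max\{a,r-a\}<k$. Let $N_r$ be their number. Each pair corresponds to $(1+o(1))D^m$ vertices $x$, so
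$$\sum_xy_i(x)\overline{y_j(x)}=(N_r+o(1))\,H(i\to j),$$
uniformly in $i,j$. Here $N_0=k$ and $N_1=2(k-1)$.

Normalize the $y_i$, and give each remaining vertex its own new orthogonal unit vector. Let $Y$ be the Gram matrix, with the inner product just computed. On an edge of $\Gamma$ with good endpoints, $Y_{ij}=(2-2/k+o(1))H_{ij}$. All other off-diagonal entries are $O(1/D)$. So for large $n$, $Y$ is a $(2/\sqrt D)$-correlation with bias $(1-1/k-o(1))n\sqrt D$. □

Denser graphs are not locally trees. For them we take a polynomial in $H$ and control its entries by the moment method.

**Lemma 6.** *Suppose $d\ge n^c$ for a constant $c>0$, and fix $\epsilon\in(0,1)$. With high probability there is an $(n^\epsilon/\sqrt D)$-correlation with bias at least $(1-2\epsilon)n\sqrt D$.*

*Proof.* Fix positive integers $r$ and $s$. The expectation of a product of $s$ factors, each equal to $(H^r)_{ij}$ or its conjugate, is a sum over $s$-tuples of walks of length $r$ from $i$ to $j$. Suppose the union of the walks has $m$ edges and $w$ vertices. The term vanishes unless every edge is used at least twice, and its modulus is at most $(D/n)^mD^{-rs/2}$. Up to relabeling the vertices, there are $O(1)$ shapes of tuples.

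First let $i\ne j$, with $s$ even. Let a minimum $i$–$j$ cut of the union have $t$ edges. Deleting $t-1$ of them leaves the union connected, so $w-2\le m-t$. Every walk crosses the cut, so $2(m-t)\le rs-s$. One shape therefore contributes at most
$$n^{w-2}(D/n)^mD^{-rs/2}\le(D/n)^tD^{m-t-rs/2}\le D^{-s/2}.$$
Thus $\mathrm E|(H^r)_{ij}|^s=O(D^{-s/2})$. Take $s>3/\epsilon$ and apply Markov's inequality and a union bound. For any fixed polynomial $f$, we get with high probability
$$|f(H)_{ij}|\le n^\epsilon/\sqrt D\qquad\text{for all }i\ne j.\tag{12}$$

Next let $i=j$ and $s\in\{1,2\}$. One shape contributes at most $n^{w-1-m}D^{m-rs/2}$. This is $o(1)$ unless the union is a tree with every edge used exactly twice. In that case the walks meet only at $i$, each crosses each of its edges once in each direction, and the shape contributes $1+o(1)$. As in Wigner's theorem, the number of such shapes for a single walk is the $r$th moment of the semicircle law $\rho$ on $[-2,2]$. Hence, for every fixed real polynomial $f$,
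$$f(H)_{ii}\to\int f\,d\rho\quad\text{in }L^2,\text{ uniformly in }i.\tag{13}$$

Choose $f(x)=C(x+2)^{2k}$ with $\int f\,d\rho=1$, where $k$ is so large that $\int xf(x)\,d\rho\ge2-\epsilon$. Then $f(H)$ is positive semidefinite. Let $\Pi$ be the projection onto the coordinates $i$ with $f(H)_{ii}\le1+\epsilon$. By (13), with high probability $\Pi$ omits only $o(n)$ coordinates and $\operatorname{tr}(Hf(H))\ge(2-\epsilon-o(1))n$.

Obtain $Y$ from $\Pi f(H)\Pi/(1+\epsilon)$ by raising every diagonal entry to 1. By (12), $Y$ is an $(n^\epsilon/\sqrt D)$-correlation. The matrix $f(H)-\Pi f(H)\Pi$ has rank $o(n)$. By Lemma 4(c), both this matrix and $H$ have bounded norm. Since $H$ has zero diagonal,
$$\operatorname{bias}(Y)=\frac{\sqrt D}2\operatorname{tr}(HY)\ge\frac{\sqrt D}2\cdot\frac{2-\epsilon-o(1)}{1+\epsilon}\,n\ge(1-2\epsilon)n\sqrt D.\qquad\square$$

**Proof of Theorem 1:** Note that $\beta=\frac2\pi\frac{\sqrt D}d\ln n$ and $\Delta=\Theta(\min\{1,\ln n/\sqrt d\})$. In particular, $\sqrt{(\ln d)/d}=o(\Delta)$, and so $d^{-1/2}=o(\Delta)$. By Lemma 4, $|A|=(1+o(1))dn$ and $P(G)=(1+o(\Delta))|A|/2$. It therefore suffices to prove the formula for $P_R(G)$.

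*Upper bound.* If $\beta\ge\ln2$, then $\Delta=\frac12$. Lemmas 1 and 4(a) give $P_R(G)\le(\frac34+O(d^{-1/2}))|A|$, as required.

If $\beta<\ln2$, then $d=\Omega(\ln^2n)$. By Lemma 4(c), the exponent in Lemma 2 satisfies $\alpha\ln(e^2n)\le(1+o(1))\beta$. Hence
$$\frac{P_R(G)}{|A|}\le1-\frac12e^{-(1+o(1))\beta}+O(d^{-1/2})\le\frac12+(1+o(1))\frac\Delta2.$$

*Lower bound.* By passing to subsequences, we may assume that $\ln d/\ln n$ converges. Then either $d=n^{o(1)}$, or $d\ge n^c$ for a constant $c>0$. Fix a small $\epsilon>0$.

Suppose $d=n^{o(1)}$, so that $D=(2-o(1))d$. Apply Lemma 3 to the correlation of Lemma 5, with $\tau=2/\sqrt D$ and $W=1$. Then $\kappa\ge1-2\epsilon-o(1)$ and $(2\tau/\pi)\ln Q=(1+o(1))\beta$. The error terms are $O(d^{-1/2})=o(\Delta)$.

Suppose $d\ge n^c$, and take $\epsilon<c/4$. Apply Lemma 3 to the correlation of Lemma 6, with $\tau=n^\epsilon/\sqrt D$ and $W=\lceil n^\epsilon\rceil$. Now $\tau\ln n\to0$ and $\ln Q=(1-\epsilon+o(1))\ln n$. Therefore
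$$\min\{\tfrac12,1-Q^{-2\tau/\pi}\}-O(\tau)=(1-\epsilon+o(1))\frac{2\tau}\pi\ln n.$$
Moreover $\kappa\tau\ge(1-2\epsilon-o(1))\sqrt D/d$ and $\Delta=(1+o(1))\beta$. The last error term is $O(\tau/W+1/n)=O(d^{-1/2})=o(\Delta)$.

In both cases, with high probability,
$$\frac{P_R(G)}{|A|}\ge\frac12+(1-3\epsilon-o(1))\frac\Delta2.$$
Since $\epsilon$ can be arbitrarily small, the theorem follows. □

## 5 Discussion

Theorem 1 has three regimes.

- If $d=\omega(1)$ and $d\le(8/(\pi\ln2)^2+o(1))\ln^2n$, the gap tends to $3/2$.
- If $d\sim x\ln^2n$ for a constant $x>8/(\pi\ln2)^2$, the gap tends to $2-\exp(-\frac2\pi\sqrt{2/x})$.
- If $d/\ln^2n\to\infty$ and $p$ is bounded away from 1, the gap is $1+(1+o(1))\beta$.

The upper bound $3/2+o(1)$ needs no restriction on $p$, because it uses only Lemma 1, the proof of Lemma 4(a), and $P(G)\ge|A|/2$. It thus replaces 1.64 for every $d=\omega(1)$, and the first regime shows that no smaller constant can do so.

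The lower bound in the sparse regime does not depend on randomness. Let $G$ be any nonempty directed graph on an even number $n$ of vertices, with no 2-cycles and maximum total degree at most $\Lambda=\frac12\ln n$. Then $\|B\|\le\Lambda$, so $I+\mathbf iB/\Lambda$ is a $(1/\Lambda)$-correlation with $\kappa=1$. Since $e^{-4/\pi}<\frac12$, Lemma 3 with $W=1$ gives $P_R(G)\ge(\frac34-O(1/\ln n))|A|$ for large $n$. The relaxation therefore cannot certify a bound appreciably below three quarters of the edges on any such graph.

The plateau at $3/2$ is a property of this relaxation. For $\ln n\ll d\ll\ln^2n$, the algorithms of [Yu26] already certify a bound close to half of the edges. Our solutions exploit two features of the program: it balances only the middle cut, and it has no constraints that compare the order of three vertices. The upper bounds carry over to any strengthening of the program, but the lower bounds need not. We leave open the value on random graphs of stronger relaxations, such as those of [Hun17].
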